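\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Adaptive debiased machine learning with slowly converging\\ working models: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive debiased machine learning (ADML) learns a working model from the data and aims to estimate a smooth functional as precisely as if the limit of that model, the oracle submodel, had been known. The main theorem of van der Laan, Carone, Luedtke and van der Laan guarantees this when the bias of the working model is $o_p(n^{-1/2})$. We allow the bias to vanish at any prescribed rate, however slow, and use the working model only to audit a countable library of black-box estimators on subsamples. The library must contain members arbitrarily close to the oracle, but these need not be known and none need attain it. For any chosen $\delta>0$, our estimator agrees with the oracle to first order with limiting probability at least $1-\delta$. It is regular and efficient for the oracle parameter when $\delta$ tends to zero slowly enough. We prove that the conditions are necessary for any estimator to have such a guarantee. For linear functionals of a Sobolev-smooth regression, they hold whatever the support and the sizes of the coefficients, and under weak overlap. On such classes, by contrast, the earlier conditions must in general fail somewhere for every procedure that adapts to finite supports. For orthonormal designs we determine when $\delta=0$ is attainable.
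\end{abstract}

\section{Introduction}

Many problems in causal inference and missing data ask for a real-valued smooth functional of an unknown distribution. Debiased machine learning combines flexible nuisance estimates with a bias correction, and gives estimators that are efficient in a model fixed before the data are seen \citep{bkrw,vdlrose,dml}. If that model is nonparametric and treatment overlap is poor, the efficiency bound can be very large, or infinite, even when the true distribution has simple structure.

\citet{adml} introduced adaptive debiased machine learning (ADML) to exploit such structure. A working model is selected from the data, and the projection of the parameter onto that model is debiased. Their main theorem states that the result is asymptotically linear, regular and efficient for an oracle projection parameter, and so is typically superefficient for the original one. Its central hypothesis is that the model approximation error is $o_p(n^{-1/2})$.

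Later work has kept this requirement or changed the target. \citet{christgau} and \citet{waage} center their limit theorems for learned representations at a representation-specific parameter and treat its distance from the original parameter separately. \citet{xu} proceed similarly for policy values. \citet{aradillas} assume an $o(n^{-1/2})$ approximation bias for Wald inference on the original parameter, and otherwise report a sensitivity analysis. The requirement is hard to check, because $n$ observations cannot reliably separate a bias of order $n^{-1/2}$ from noise. It is also restrictive. We show that a procedure that adapts to finitely supported regressions must in general violate the ADML conditions at some fixed regression function, which can be taken as smooth as we wish.

\subsection{Contributions of this work}

We propose \emph{audited ADML}. It rests on the observation that a slowly converging fit is accurate on the scale of a much smaller sample. On small blocks of data, the fit therefore shows what the oracle estimator would have returned, and we can measure how far any other estimator is from it. Our contributions are the following.
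\begin{enumerate}
\item We replace the four conditions of the main ADML theorem by three weaker ones. Under them, audited ADML matches the oracle outside an event of arbitrarily small probability $\delta$. The full conclusion of that theorem follows when $\delta\to0$ slowly (Theorem~\ref{thm:main}), or when the three conditions hold at any prescribed rate (Theorem~\ref{thm:exact}).
\item We show that the three conditions are necessary, on an arbitrary set of distributions and for arbitrary oracle submodels (Theorem~\ref{thm:nec}).
\item We verify them for linear functionals of a regression, with the smallest oracle submodel that a basis allows and no condition on sparsity or signal strength (Theorem~\ref{thm:linear}).
\item We show that no estimator achieves $\delta=0$ throughout these classes, so the third result cannot be reached by verifying the earlier conditions. For orthonormal designs we give a necessary and sufficient condition for $\delta=0$ (Theorem~\ref{thm:sharp}).
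\end{enumerate}

Earlier methods choose among estimators by comparison with an asymptotically unbiased reference \citep{brookhart,roth} or through doubly robust structure \citep{cui}. Our reference may be heavily biased, and our candidates are arbitrary. Appendix~\ref{app:related} reviews this work and credits the classical ideas we use.

Section~\ref{sec:framework} defines the estimator, Section~\ref{sec:general} gives the general theory, and Section~\ref{sec:linear} treats linear functionals. The theorems are proved in Appendices~\ref{app:general} and~\ref{app:linear}.

\section{Audited adaptive debiased machine learning}\label{sec:framework}

\subsection{Preliminaries}

Let $O_1,\dots,O_n$ be independent draws from $P_0$, on a space with a countably generated $\sigma$-field. We write $P_n$ for the empirical distribution, $P_\cB$ for that of a block $\cB$ of observations, $\|\cdot\|_P$ for the $L^2(P)$ norm, and $[k]=\{1,\dots,k\}$. An estimator $T=(T_n)_{n\ge1}$ is defined at every sample size, and $T(\cB)$ is its value on $\cB$.

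The target is $\psi_0=\Psi(P_0)$. The oracle submodel $\cM_0\ni P_0$ is unknown and may depend on $P_0$. The oracle parameter $\Psi_0$ evaluates $\Psi$ at a loss-based projection onto $\cM_0$, so $\Psi_0=\Psi$ on $\cM_0$. We assume that $\Psi_0$ is pathwise differentiable at $P_0$ in the nonparametric model, with efficient influence function $D_0$, and put $\sigma_0=\|D_0\|_{P_0}$. A learned working model defines $\Psi_n$ and $D_n$ in the same way. Theorem~5 of \citet{adml} assumes that an estimator $T$ satisfies
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item $T_n=\Psi_n(P_0)+(P_n-P_0)D_n+o_p(n^{-1/2})$;
\item $\|D_n-D_0\|_{P_0}=o_p(1)$;
\item $(P_n-P_0)(D_n-D_0)=o_p(n^{-1/2})$;
\item $\Psi_n(P_0)-\psi_0=o_p(n^{-1/2})$.
\end{enumerate}
It concludes that
\begin{equation}\label{eq:oracle}
T_n=\psi_0+P_nD_0+o_p(n^{-1/2}).
\end{equation}
This expansion is equivalent to regularity and efficiency for $\Psi_0$ at $P_0$ \citep[Lemma~25.23]{vdv}.

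We measure the distance of an arbitrary estimator from the oracle by
\[
R_n(T)=\sqrt n\,(T_n-\psi_0-P_nD_0),\qquad e_n(T)=E_0\min\{1,|R_n(T)|\}.
\]
Thus \eqref{eq:oracle} says that $e_n(T)\to0$. If $T$ is asymptotically linear for $\psi_0$ with some other influence function $D$, then
\begin{equation}\label{eq:close}
\limsup_n e_n(T)\le\|D-D_0\|_{P_0}.
\end{equation}
We call $T$ \emph{$\delta$-equivalent to the oracle} at $P_0$ if
\[
\limsup_n P_0\{|R_n(T)|>\eta\}\le\delta\qquad\text{for every }\eta>0.
\]
The case $\delta=0$ is \eqref{eq:oracle}. A positive $\delta$ permits an exceptional event, outside which there is no first-order bias and no added noise.

\subsection{Proposed estimator}

The procedure takes a preliminary estimator $\wt\psi_n$ of $\psi_0$ and a preliminary estimator $\wt D_n$ of $D_0$, such as an ADML estimate and its fitted influence function. It also takes a library of estimators $T^{(1)},T^{(2)},\dots$, in which repetitions are allowed. The user chooses $\delta\in(0,1]$ and a positive sequence $r_n\downarrow0$, which may decrease arbitrarily slowly.

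Let $n_1=\lfloor n/\log n\rfloor$ and $N=n-2n_1$, and split the data into three folds of sizes $n_1$, $n_1$ and $N$. Choose integers $M=M_n\to\infty$ with $M\le n_1^{1/3}$ and $\sqrt M\,r_{n_1}\to0$. Enumerate $\N^2$ as $(k_i,b_i)_{i\ge1}$, with $k_i,b_i\le i$.
\begin{enumerate}
\item \textit{Fit.} Compute $\wt\psi$ and $\wt D$ on the first fold. Let $\bar D$ and $\sigma_n^2$ be the empirical mean and variance of $\wt D$ on the second fold.
\item \textit{Audit.} For each $b\le M$, take $G=\lfloor n_1/M\rfloor$ disjoint blocks $\cB$ of size $b$ from the second fold. For $k,i\le M$, set
\[
\wh e_{b,k}=\frac1G\sum_{\cB}\min\Bigl\{1,\sqrt b\,\bigl|T^{(k)}(\cB)-\wt\psi-(P_\cB\wt D-\bar D)\bigr|\Bigr\},
\qquad \wh\rho_i=\max_{b_i\le b\le M}\wh e_{b,k_i}.
\]
\item \textit{Select.} For each $\ell\le M$, let $\wh\imath_\ell$ be the smallest $i\le M$ with $\wh\rho_i\le\delta4^{-\ell}$, or $1$ if there is none. Compute candidate $k_{\wh\imath_\ell}$ on the third fold, and let $I_\ell$ be the closed interval with this center and radius $2^{-\ell}N^{-1/2}$.
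\item \textit{Intersect.} Let $\wh L$ be the largest $L\le M$ for which $I_1\cap\dots\cap I_L$ is nonempty. The audited ADML estimator $\wh\psi_n(\delta)$ is the midpoint of $I_1\cap\dots\cap I_{\wh L}$.
\end{enumerate}

The index $i$ stands for the claim that candidate $k_i$ is accurate at all sample sizes from $b_i$ on. Step~3 adopts the first claim that the audit has not refuted. A false claim is eventually refuted, which is why evidence from small blocks supports a conclusion at sample size $N$. The intervals $I_\ell$ are meant to cover the value of the oracle estimator, so they can be much shorter than confidence intervals for $\psi_0$. Step~4 prevents wrong selections at large $\ell$ from undoing correct ones at small $\ell$.

\section{Large-sample theory: general case}\label{sec:general}

\subsection{Oracle equivalence, regularity and efficiency}

Our main result uses the following conditions.
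\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{A1} \textit{Slow consistency for the target:} $\wt\psi_n-\psi_0=O_p(r_n)$.
\item\label{A2} \textit{Consistency for the influence function:} $\|\wt D_n-D_0\|_{P_0}=o_p(1)$.
\item\label{A3} \textit{The library approximates the oracle:} $\inf_k\limsup_n e_n(T^{(k)})=0$.
\end{enumerate}
Condition~\ref{A1} allows the working model an approximation error of order, say, $1/\log\log n$. Condition~\ref{A2} is the counterpart of (C2) for the fitted influence function, which Wald inference after ADML already uses. Condition~\ref{A3} holds if any one candidate satisfies (C1)--(C4). It is weaker than this, since the infimum need not be attained. The other candidates may be inconsistent.

\begin{theorem}[Oracle equivalence, regularity and efficiency]\label{thm:main}
Suppose that \ref{A1}--\ref{A3} hold at $P_0$.
\begin{enumerate}[label=(\roman*)]
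\item For every $\delta\in(0,1]$, $\wh\psi_n(\delta)$ is $\delta$-equivalent to the oracle at $P_0$.
\item Let $\sigma_0>0$, $\delta<1$ and $h\in\mathbb R$, and let $(P^t)$ be a path through $P_0$ that is differentiable in quadratic mean with score $g$. Put $Q_n=P^{h/\sqrt n}$, and let $Z$ be standard normal with distribution function $\Phi$. Then, with the supremum taken over intervals,
\[
\limsup_n\sup_I\left|Q_n\!\left\{\frac{\sqrt n\{\wh\psi_n(\delta)-\Psi_0(Q_n)\}}{\sigma_n}\in I\right\}-\Pr(Z\in I)\right|
\le\Phi\{\Phi^{-1}(\delta)+|h|\,\|g\|_{P_0}\}.
\]
\item There is a sequence $q_n^*\to\infty$ such that, for all integers $q_n\to\infty$ with $q_n\le q_n^*$, the estimator $\wh\psi_n(1/q_n)$ satisfies \eqref{eq:oracle}. It is then regular and efficient for $\Psi_0$, and regular for $\Psi$ over $\cM_0$, at $P_0$. Given any prior $\Lambda$ on distributions satisfying \ref{A1}--\ref{A3}, a single sequence $q_n^*$ works for $\Lambda$-almost every $P_0$.
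\end{enumerate}
\end{theorem}

In the last statement we assume that $P\mapsto P(B)$ for events $B$, $P\mapsto\Psi(P)$ and $(P,o)\mapsto D_{0,P}(o)$ are measurable, where $D_{0,P}$ is the oracle influence function at $P$. Part~(ii) with $h=0$ shows that the Wald interval, which has the oracle's asymptotic length, has limiting coverage within $\delta$ of its nominal level. If the library consists of one estimator satisfying (C1)--(C4), the procedure returns that estimator computed on the third fold, and \eqref{eq:oracle} holds for every $\delta$.

The sequence $q_n^*$ depends on $P_0$ or on $\Lambda$, and Theorem~\ref{thm:sharp} shows that this cannot be avoided. When all three conditions hold at the prescribed rate $r_n$, an explicit rule gives the exact expansion. Let $M$ grow slowly enough that also $(\sqrt M\,r_{n_1}+n_1^{-1/4})/r_M\to0$, a choice that depends only on $(r_n)$. Let $\wh k$ be the smallest minimizer over $k\le M$ of $k+\max_{b\le M}\wh e_{b,k}/r_b$.

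\begin{theorem}[Exact expansion under arbitrarily slow rates]\label{thm:exact}
Suppose that \ref{A1} holds, that $\|\wt D_n-D_0\|_{P_0}=O_p(r_n)$, and that $e_n(T^{(k)})=O(r_n)$ for some unknown $k$. Then candidate $\wh k$, computed on the third fold, satisfies \eqref{eq:oracle}.
\end{theorem}

\begin{example}[Choosing the amount of undersmoothing]
Let the library contain ADML estimators built from several selection methods, with penalty $n^{-c}$ for each rational $c>0$. Under (C1)--(C4), the method and the exponent must be chosen correctly in advance. Theorems~\ref{thm:main} and~\ref{thm:exact} ask only that a correct choice exist.
\end{example}

\begin{example}[Countably many restrictions]\label{ex:restr}
Suppose that $\cM_0$ is defined by restrictions $\theta_j(P)=0$ for $j$ in an unknown, possibly infinite, set $J_0\subseteq\N$. We have estimators $\wh\theta_{n,j}$ for all $j$, with $\wh\theta_{n,j}=P_nF_j+o_p(n^{-1/2})$ and $F_j\in L_0^2(P_0)$ for $j\in J_0$. Suppose that the tangent space of $\cM_0$ at $P_0$ is $\{F_j:j\in J_0\}^\perp$. Let $T$ be asymptotically linear for $\psi_0$, with an influence function $D$ that is a gradient of $\Psi$ on $\cM_0$. The usual nonadaptive debiased estimator, when valid, has this property.

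Both $D$ and $D_0$ are gradients on $\cM_0$, so $D-D_0$ lies in the closed span of $\{F_j:j\in J_0\}$. By \eqref{eq:close}, the library of all $T_n-\sum_{j\le k}c_j\wh\theta_{n,j}$, with $k\in\N$ and rational $c_j$, satisfies \ref{A3}. The false restrictions may be arbitrarily close to true.
\end{example}

\subsection{Necessity of the conditions}

Let $\mathcal P$ be any set of distributions, each with its target $\Psi(P)$ and oracle influence function $D_{0,P}$.

\begin{theorem}[Characterization of attainable oracles]\label{thm:nec}
The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For some $\delta<1/2$, some estimator is $\delta$-equivalent to the oracle at every $P\in\mathcal P$.
\item There are $(r_n)$, $\wt\psi_n$, $\wt D_n$ and a library that satisfy \ref{A1}--\ref{A3} at every $P\in\mathcal P$.
\item For every $\delta>0$, some estimator is $\delta$-equivalent to the oracle at every $P\in\mathcal P$.
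\end{enumerate}
\end{theorem}

Thus no other method can match the oracle on a set of distributions that Theorem~\ref{thm:main} cannot cover. In particular, if (C1)--(C4) hold throughout $\mathcal P$, then so do \ref{A1}--\ref{A3} for suitable inputs. The next section shows that the converse fails.

\section{Audited ADML for linear functionals}\label{sec:linear}

\subsection{Setup and proposed estimator}

Let $O=(X,Y)$ with $X=(A,W)$, let $\mu_0(x)=E_0(Y\mid X=x)$, and let $\psi_0=E_0\,m(W,\mu_0)$ for a known map $m$ that is linear in its second argument. Fix a probability measure $\nu$ and a uniformly bounded orthonormal basis $(\varphi_j)_{j\ge1}$ of $L^2(\nu)$. Write
\[
\mu_0=\sum_j\beta_j\varphi_j,\qquad S_0=\{j:\beta_j\ne0\},\qquad\gamma_j=E_0\,m(W,\varphi_j).
\]
For $U\subseteq\N$, let $\cH_U$ be the closed span of $\{\varphi_j:j\in U\}$ in $L^2(\nu)$, and let $\lambda(U)=\inf\{\|f\|_{P_0}^2:f\in\cH_U,\ \|f\|_\nu=1\}$. Fix a countable family $\cE$ of nonempty subsets of $\N$.
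\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
\item\label{B1} \textit{Boundedness:} $Y$ is bounded, $X$ has a bounded positive $\nu$-density $p$, and $E_0\,m(W,f)^2\le C\|f\|_\nu^2$ for some $C$ and all $f\in L^2(\nu)$.
\item\label{B2} \textit{Smooth regression:} $\sum_jj^{2s}\beta_j^2<\infty$ for some $s>1/2$.
\item\label{B3} \textit{Overlap on some enclosing model:} some $E\in\cE$ is \emph{valid}, meaning that $S_0\subseteq E$ and $\lambda(E)>0$.
\end{enumerate}
None of $p$, $s$ and $E$ is known. If $p$ is bounded away from zero, \ref{B3} holds with $\cE=\{\N\}$.

When $\lambda(U)>0$, let $\alpha_U\in\cH_U$ be the $L^2(P_0)$ Riesz representer of $f\mapsto E_0\,m(W,f)$ on $\cH_U$, and put
\[
D_U(o)=m(w,\mu_0)-\psi_0+\alpha_U(x)\{y-\mu_0(x)\}.
\]
For $U\supseteq S_0$, this is the efficient influence function of the oracle parameter that projects the regression onto $\cH_U$ \citep[Theorem~2]{adml}. We take the smallest such model, so that $D_0=D_{S_0}$.

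\begin{example}[Average treatment effect]\label{ex:ate}
Let $A\in\{0,1\}$, let $W\in[0,1]^d$ have a density bounded away from zero and infinity, and let $m(w,f)=f(1,w)-f(0,w)$. Suppose that $\pi(w)=P_0(A=1\mid W=w)\in(0,1)$. Take $\nu$ uniform and the basis $\{u_l(w),(2a-1)u_l(w)\}$, where $(u_l)$ is the trigonometric basis ordered by frequency. Then \ref{B2} asks for periodic Sobolev smoothness above $d/2$.

For $V\subseteq[d]$, let $E_V$ index the functions $f=f_1(w)+af_2(w_V)$, and let $\cE$ consist of these sets. We have $\|f\|_{P_0}^2=\|f_1+\pi f_2\|_{P_0}^2+E_0\{\pi(1-\pi)f_2^2\}$. Hence $E_V$ is valid if the conditional treatment effect depends only on $W_V$ and $E_0\{\pi(1-\pi)\mid W_V\}$ is bounded away from zero. The propensity score need not be smooth, and the nonparametric efficiency bound may be infinite.
\end{example}

For finite $U$, let $\varphi_U=(\varphi_j)_{j\in U}$ and $\wh\Sigma_U=P_n\varphi_U\varphi_U^\top$, and define
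\[
\wh\mu_U=\varphi_U^\top\wh\Sigma_U^{-1}P_n(\varphi_UY),\qquad
\wh\alpha_U=\varphi_U^\top\wh\Sigma_U^{-1}P_nm(\cdot,\varphi_U),\qquad
T_n[U]=P_nm(\cdot,\wh\mu_U).
\]
These are set to zero if $U$ is empty or $\wh\Sigma_U$ is singular. With $K_n=\lfloor n/\log^2(n+1)\rfloor$, our library consists of the estimators $T_n[(E\setminus J)\cap[K_n]]$, for $E\in\cE$ and finite $J\subset\N$.

For the preliminary fit, let $d_n=\lfloor n^{1/4}\rfloor$ and $E_n=E\cap[d_n]$, and enumerate the pairs $(E,q)\in\cE\times\N$. Among the first $n$ pairs, find the first with
\begin{equation}\label{eq:test}
\lambda_{\min}(\wh\Sigma_{E_n})\ge1/q\qquad\text{and}\qquad\max_{j\le d_n}\bigl|P_n\{\varphi_j(Y-\wh\mu_{E_n})\}\bigr|\le n^{-1/9},
\end{equation}
taking the first pair if none qualifies, and call its set $\wh E$. Write $\wt\mu=\wh\mu_{\wh E\cap[d_n]}=\sum_j\wt\beta_j\varphi_j$, and select the working support $\wh S=\{j:|\wt\beta_j|>n^{-1/9}\}$. Finally, set
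\[
\wt\psi_n=P_nm(\cdot,\wt\mu),\qquad
\wt D_n(o)=m(w,\wt\mu)-\wt\psi_n+\wh\alpha_{\wh S}(x)\{y-\wt\mu(x)\}.
\]

\subsection{Large-sample theory: oracle equivalence for every support}

We say that a positive sequence $(\underline\beta_j)$ is a \emph{floor} for $\beta$ if $|\beta_j|\ge\underline\beta_j$ for all but finitely many $j$ with $\beta_j\ne0$. A floor may decrease arbitrarily quickly.

\begin{theorem}[Oracle equivalence for linear functionals]\label{thm:linear}
Suppose that \ref{B1}--\ref{B3} hold.
\begin{enumerate}[label=(\roman*)]
\item The inputs above satisfy \ref{A1}--\ref{A3} with $r_n=n^{-1/8}$ and $D_0=D_{S_0}$. Hence all conclusions of Theorem~\ref{thm:main} hold.
\item Suppose also that a given sequence $(\underline\beta_j)$ is a floor for $\beta$. Let $l_n$ be the largest $l\le d_n$ such that $\underline\beta_j\ge2n^{-1/9}$ for all $j\le l$. Then $T_n[\wh S\cup\{j\in\wh E:l_n<j\le K_n\}]$ satisfies \eqref{eq:oracle}.
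\end{enumerate}
\end{theorem}

In part~(i), one estimator adapts to a continuum of oracle submodels, however small the nonzero coefficients are.

\subsection{When the exceptional probability can be zero}

Fix $m$ and a law of $X$ satisfying \ref{B1}. Both may be known to the statistician. Let $\Theta^*$ be the set of $\beta$ that satisfy \ref{B2} and $\sum_j|\beta_j|\,\|\varphi_j\|_\infty\le1/2$. Under $P_\beta$, let $Y\in\{-1,1\}$ have regression function $\sum_j\beta_j\varphi_j$.

Let $\Theta\subseteq\Theta^*$ be nonempty. An estimator \emph{adapts to finite supports} on $\Theta$ if, at each finitely supported $\beta\in\Theta$, it is asymptotically linear with influence function $D_U$ for some finite $U$ containing the support of $\beta$. This covers the oracle submodels of both basis selection and nested sieves. We call $\Theta$ \emph{closed under thinning} if $(c_j\beta_j)\in\Theta$ whenever $\beta\in\Theta$ and each $c_j\in\{0\}\cup[1/2,1]$. For finite $U$, put $\kappa_{U,j}=\gamma_j-P_0(\alpha_U\varphi_j)$, which measures the bias caused by omitting $\varphi_j$ from $\cH_U$. It vanishes for $j\in U$.

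\begin{theorem}[Limits of exact oracle expansions]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that for each finite $U$ there is a $j$ with $\kappa_{U,j}\ne0$. Let $\Theta=\{\beta:|\beta_j|\le\bar\beta_j\text{ for all }j\}$ for any positive sequence $\bar\beta\in\Theta^*$. Every estimator that adapts to finite supports on $\Theta$ fails to be $\sqrt n$-consistent at some $\beta\in\Theta$.
\item Suppose that $X\sim\nu$, that $\gamma_j\ne0$ for all $j$, and that $\Theta$ is closed under thinning. The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Some estimator adapts to finite supports on $\Theta$ and is $\sqrt n$-consistent at every $\beta\in\Theta$.
\item The members of $\Theta$ have a common floor.
\item Some estimator satisfies \eqref{eq:oracle}, with $D_0=D_{S_0}$, at every $\beta\in\Theta$.
\end{enumerate}
\end{enumerate}
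\end{theorem}

When $p$ is bounded away from zero, Theorem~\ref{thm:linear}(i) applies at every point of the class in part~(i). There every $\delta>0$ is attainable and $\delta=0$ is not. Moreover, no ADML procedure that adapts to finite supports satisfies (C1)--(C4) throughout the class.

Part~(ii) concerns the orthonormal setting of Example~5 of \citet{adml}. They assume $\sum_j|\beta_j|^q<\infty$ and $|\gamma_j|\lesssim|\beta_j|^a$ on $S_0$, and their bound on the approximation error is negligible when $a>q$. For any $a>0$, the second assumption alone gives the floor $|\gamma_j|^j/j$. Under \ref{B2}, the exact expansion can therefore be attained without sparsity and without $a>q$.

\setcounter{example}{2}
\begin{example}[continued]
Let $W$ be uniform. If $\kappa_{U,j}=0$ for all $j$, then $\pi\,\alpha_U(1,\cdot)=1$ and $(1-\pi)\alpha_U(0,\cdot)=-1$. Then $1/\pi-1$ and $1/(1-\pi)-1$ are real trigonometric polynomials with product one, and so are constant. Theorem~\ref{thm:sharp}(i) thus applies for every nonconstant propensity score.
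\end{example}

\section{Conclusion and practical considerations}

In ADML, one working model must both identify the oracle influence function and have negligible bias. Auditing asks the working model only for the first of these, together with slow consistency, and leaves the bias to a library of other estimators. The resulting conditions are necessary and sufficient for matching the oracle with probability arbitrarily close to one.

For fixed $\delta>0$ the guarantee is weaker than \eqref{eq:oracle} and says nothing about the exceptional event. Like the theorem they extend, our results hold at a fixed distribution and under its local perturbations. They do not give uniformly valid inference for $\Psi$ over the nonparametric model, which superefficiency rules out. The constants in the audit were chosen to keep the proofs simple, and we have not studied finite-sample performance. Large samples may be needed when the accurate candidates appear late in the library.

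\appendix

\section{Expanded related work}\label{app:related}

\textit{Selecting estimators.} \citet{brookhart} and \citet{roth} estimate the risk of candidates against a reference that is itself valid for the target. \citet{cui} compare nuisance learners through perturbations of a doubly robust estimator. \citet{aradillas} and \citet{dagdoug} aggregate nuisance learners by their losses, so that the aggregate inherits a product rate from the best candidates. \citet{gu} reduce the effect of the stochastic error of a black-box learner, while its approximation error remains in their bound. Our audit estimates the remainder in \eqref{eq:oracle} directly, and Theorem~\ref{thm:main} applies even when no candidate satisfies that expansion.

\textit{Ingredients of the construction.} Estimating a sampling distribution from small blocks is subsampling \citep{politis}. Adopting the first unrefuted member of a countable list is the idea of identification in the limit, used in testing by \citet{cover} and \citet{dembo}. Step~4 is the interval intersection rule of \citet{lepski} and \citet{gn}. Example~\ref{ex:restr} uses the approximation by finitely many restrictions of \citet{chamberlain}, and is related to moment selection \citep{andrews}. Lemma~\ref{lem:ls} is a variant of standard results for series estimators \citep{newey,bcck}.

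\textit{Necessary conditions.} \citet{klaassen} showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Theorem~\ref{thm:nec} obtains one from a pointwise expansion that holds only with probability above one half. Its proof uses least median of squares \citep{rousseeuw} and the median device of \citet{ny}.

\textit{The cost of superefficiency.} Poor behavior of oracle-type estimators along parameter sequences that drift with $n$ is classical \citep{lecam,yang,leeb}, and Lemma~\ref{lem:amp} is a version of that calculation. Theorem~\ref{thm:sharp} accumulates these failures at one fixed distribution, in the manner of the pointwise impossibility results of \citet{ritov}.

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

Let $\psi^\circ=\psi_0+P_{\cB_3}D_0$, where $\cB_3$ is the third fold. The variable $\sqrt n(\psi^\circ-\psi_0-P_nD_0)$ has mean zero and variance $\sigma_0^2(n/N-1)\to0$. Hence
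\begin{equation}\label{eq:fold}
\psi^\circ=\psi_0+P_nD_0+o_p(n^{-1/2}).
\end{equation}

\begin{lemma}[Accuracy of the audit]\label{lem:audit}
Under \ref{A1} and \ref{A2},
\[
\max_{b,k\le M}|\wh e_{b,k}-e_b(T^{(k)})|\le\|\wt D-D_0\|_{P_0}+O_p\bigl(\sqrt M\,r_{n_1}+n_1^{-1/4}\bigr)=o_p(1).
\]
\end{lemma}

\begin{proof}
Condition on the first fold. Define $e^*_{b,k}$ as $\wh e_{b,k}$, with $\psi_0$ in place of $\wt\psi$ and $P_0\wt D$ in place of $\bar D$. Chebyshev's inequality gives $\bar D-P_0\wt D=O_p(n_1^{-1/2})$. Since $x\mapsto\min(1,|x|)$ is $1$-Lipschitz,
\[
\max_{b,k\le M}|\wh e_{b,k}-e^*_{b,k}|\le\sqrt M\bigl(|\wt\psi-\psi_0|+|\bar D-P_0\wt D|\bigr)=O_p\bigl(\sqrt M\,r_{n_1}+n_1^{-1/3}\bigr).
\]
Each $e^*_{b,k}$ is an average of $G\ge\lfloor n_1^{2/3}\rfloor$ conditionally independent variables in $[0,1]$. Its conditional mean differs from $e_b(T^{(k)})$ by at most the conditional mean of $\sqrt b\,|(P_\cB-P_0)(\wt D-D_0)|$, which is at most $\|\wt D-D_0\|_{P_0}$. By Hoeffding's inequality, the probability that some $e^*_{b,k}$ is more than $n_1^{-1/4}$ from its conditional mean is at most $2M^2\exp(-2Gn_1^{-1/2})\to0$.
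\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Part (i).} Let $\rho_i=\sup_{b\ge b_i}e_b(T^{(k_i)})$. Condition~\ref{A3} says that $\inf_i\rho_i=0$. By Lemma~\ref{lem:audit} and $M\to\infty$, we have $\wh\rho_i\to\rho_i$ in probability for each fixed $i$.

Fix $L\in\N$ and choose $i^*$ with $\rho_{i^*}<\delta4^{-L}$. Consider the event
\[
\Omega_n=\{\wh\imath_\ell\le i^*\text{ and }\rho_{\wh\imath_\ell}\le\delta4^{-\ell}\text{ for all }\ell\le L\}.
\]
With probability tending to one, $\wh\rho_{i^*}\le\delta4^{-L}$, and $\wh\rho_i>\delta4^{-\ell}$ for each of the finitely many $(i,\ell)\in[i^*]\times[L]$ with $\rho_i>\delta4^{-\ell}$. Hence $P_0(\Omega_n)\to1$.

The event $\Omega_n$ and the indices $\wh\imath_\ell$ depend only on the first two folds. Let $N\ge i^*$. On $\Omega_n$ we have $b_{\wh\imath_\ell}\le N$, so the candidate $T$ selected at level $\ell\le L$ has $e_N(T)\le\delta4^{-\ell}$. Markov's inequality, applied on the independent third fold, gives
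\[
P_0(\psi^\circ\notin I_\ell\mid\text{first two folds})\le2^\ell\cdot\delta4^{-\ell}=\delta2^{-\ell}\qquad\text{on }\Omega_n.
\]
Therefore $\psi^\circ\in I_1\cap\dots\cap I_L$ with probability at least $1-\delta-o(1)$. On that event $\wh L\ge L$, so $\wh\psi_n(\delta)$ and $\psi^\circ$ both lie in $I_L$, and $\sqrt N|\wh\psi_n(\delta)-\psi^\circ|\le2^{1-L}$. Given $\eta>0$, take $L$ with $2^{1-L}<\eta$ and use \eqref{eq:fold} and $N/n\to1$.

\textit{Part (ii).} Under $P_0$, the log likelihood ratio of $Q_n^n$ to $P_0^n$ converges in law to $N(-v^2/2,v^2)$, where $v=|h|\,\|g\|_{P_0}$ \citep[Lemma~25.14]{vdv}. By contiguity and the Neyman--Pearson lemma, events whose $P_0$-probabilities have upper limit at most $\delta$ have $Q_n$-probabilities with upper limit at most $\Phi\{\Phi^{-1}(\delta)+v\}$. By part~(i), this applies to $\{|R_n(\wh\psi(\delta))|>\eta\}$ for every $\eta>0$.

Le Cam's third lemma and pathwise differentiability show that $\sqrt n\{\psi_0+P_nD_0-\Psi_0(Q_n)\}$ converges in law to $N(0,\sigma_0^2)$ under $Q_n$. By \ref{A2} and Markov's inequality, the empirical second moment of $\wt D-D_0$ on the second fold is $o_p(1)$. Thus $\sigma_n\to\sigma_0$ in probability under $P_0$, and also under $Q_n$ by contiguity. The bound follows on letting $\eta\downarrow0$, because $\Phi$ is uniformly continuous.

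\textit{Part (iii).} It suffices to treat a prior $\Lambda$, which may be a point mass. By part~(i), $\limsup_ne_n(\wh\psi(1/q))\le1/q$ for each $q\in\N$. Let $t_q(P)<\infty$ be the least integer such that, under $P$, $e_n(\wh\psi(1/q))\le2/q$ for all $n\ge t_q(P)$. Choose a strictly increasing sequence $t_q^*$ with $\Lambda(t_q>t_q^*)\le2^{-q}$, and put $q_n^*=\max(\{1\}\cup\{q:t_q^*\le n\})$.

By the Borel--Cantelli lemma, $\Lambda$-almost every $P$ has $t_q(P)\le t_q^*$ for all large $q$. If $q_n\to\infty$ and $q_n\le q_n^*$, then at such a $P$ we have $n\ge t^*_{q_n}\ge t_{q_n}(P)$ for all large $n$. Hence $e_n(\wh\psi(1/q_n))\le2/q_n\to0$, which is \eqref{eq:oracle}. Regularity for $\Psi$ over $\cM_0$ follows because $\Psi=\Psi_0$ there. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $c_k=\sup_be_b(T^{(k)})/r_b\in[0,\infty]$, so that $c_{k^*}<\infty$ for some $k^*$. Lemma~\ref{lem:audit}, the monotonicity of $r_n$ and the choice of $M$ give $\max_{b,k\le M}|\wh e_{b,k}-e_b(T^{(k)})|/r_b=o_p(1)$. For each fixed $k$, the criterion therefore converges in probability to $k+c_k$. It is always at least $k$. Hence, with probability tending to one, $\wh k$ belongs to the finite set $\{k\le k^*+c_{k^*}+1:c_k<\infty\}$. Every candidate in this set has $e_N(T^{(k)})\to0$, and \eqref{eq:fold} completes the proof. \qed

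\subsection{Proof of Theorem~\ref{thm:nec}}

Theorem~\ref{thm:main} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate. Let $T$ be as in (a), and choose $\tau>0$ with $\delta+3\tau<1/2$. We construct the inputs from $T$ alone and verify the conditions at an arbitrary $P_0\in\mathcal P$. Take $b=\lfloor\sqrt n\rfloor$ disjoint blocks of size $b$, and let $R(\cB)$ be the value of $R_b(T)$ on the block $\cB$.

\textit{Condition \ref{A1}.} Choose $C>0$ with $\sigma_0^2\le\tau C^2$. Then $\limsup_bP_0(\sqrt b\,|T_b-\psi_0|>C+1)\le\delta+\tau<1/2$. By Hoeffding's inequality, the median $\wt\psi_n$ of the values $T(\cB)$ is within $(C+1)/\sqrt b$ of $\psi_0$ with probability tending to one. Thus \ref{A1} holds with $r_n=n^{-1/4}$.

\textit{Condition \ref{A2}.} Let $f_1=0,f_2,\dots$ enumerate the rational simple functions on a countable generating algebra. They are dense in every $L^2(P)$. Let $\mathcal F_b=\{f_i:i\le b,\ \|f_i\|_\infty\le b^{1/4}\}$. For $f\in\mathcal F_b$, let $w(f)$ be the length of the shortest closed interval containing more than half of the $b$ values
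\begin{equation}\label{eq:lms}
\sqrt b\,\{T(\cB)-P_\cB f\}=\sqrt b\,(\psi_0-P_0f)+R(\cB)+Z_f(\cB),
\end{equation}
where $Z_f(\cB)=\sqrt b\,(P_\cB-P_0)(D_0-f)$. Let $\wh f$ be the first minimizer of $w$, and put $\wt D_n=\wh f-P_n\wh f$. Let $v(f)$ be the standard deviation of $D_0-f$. Since $E_0\max_{f\in\mathcal F_b}|(P_n-P_0)f|^2\le b^{3/2}/n\to0$, it suffices to show that $v(\wh f)=o_p(1)$.

Fix $\epsilon>0$ and put $\eta=\tau\epsilon/6$. Take any sequence of functions $f\in\mathcal F_b$ with $v(f)\ge\epsilon$, and let $\xi=D_0-f+P_0f$. Since $|\xi|\le|D_0|+2b^{1/4}$, for each $u>0$ and all large $b$ we have
\[
v(f)^{-2}E_0\bigl[\xi^2;\,|\xi|>u\,v(f)\sqrt b\bigr]\le4\epsilon^{-2}E_0\bigl[D_0^2;\,2|D_0|>u\epsilon\sqrt b\bigr]\to0.
\]
By Lindeberg's theorem, $Z_f/v(f)$ is asymptotically standard normal, uniformly over such $f$. For large $b$, each such $Z_f$ thus falls in any given interval of length $6\eta$ with probability at most $\tau$.

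Apply the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over at most $b$ functions. With probability tending to one, for all such $f$, no interval of length $6\eta$ contains more than a fraction $2\tau$ of the values $Z_f(\cB)$. Also with probability tending to one, at most a fraction $\delta+\tau$ of the blocks have $|R(\cB)|>\eta$. An interval of length $4\eta$ then contains at most a fraction $\delta+3\tau<1/2$ of the values \eqref{eq:lms}. Hence $w(f)>4\eta$ for every $f\in\mathcal F_b$ with $v(f)\ge\epsilon$.

Now choose $f^*$ among the $f_i$ with $v(f^*)^2\le\tau\eta^2$. It belongs to $\mathcal F_b$ for large $b$. By Chebyshev's and Hoeffding's inequalities, with probability tending to one, at most a fraction $2\tau$ of the blocks have $|Z_{f^*}(\cB)|>\eta$. More than half then have $|R(\cB)+Z_{f^*}(\cB)|\le2\eta$, so $w(f^*)\le4\eta$. It follows that $P_0\{v(\wh f)<\epsilon\}\to1$.

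\textit{Condition \ref{A3}.} To define $T_n^{(k)}$, compute the estimator $\wt D$ just constructed on the first $\lfloor\sqrt n\rfloor$ observations. Split the rest into $2k+1$ equal blocks, discarding at most $2k$ observations, and set
\[
T_n^{(k)}=\operatorname*{mean}_\cB P_\cB\wt D+\operatorname*{median}_\cB\{T(\cB)-P_\cB\wt D\}.
\]
For fixed $k$, \ref{A2} and independence give $P_\cB\wt D=P_0\wt D+P_\cB D_0+o_p(n^{-1/2})$ on each block. The blocks omit $o(n)$ observations, so, as in \eqref{eq:fold},
\[
T_n^{(k)}-\psi_0-P_nD_0=\operatorname*{median}_\cB\{T(\cB)-\psi_0-P_\cB D_0\}+o_p(n^{-1/2}).
\]
For any $\eta>0$, the median exceeds $\eta/\sqrt n$ in absolute value only if more than $k$ of the independent terms do. Thus $\limsup_ne_n(T^{(k)})\le\Pr\{\mathrm{Bin}(2k+1,\delta)>k\}$, which tends to zero as $k\to\infty$ because $\delta<1/2$. \qed

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}

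We write $U_n\to U$ when the indicators of these sets converge pointwise. If $\lambda(E)>0$, the norms $\|\cdot\|_{P_0}$ and $\|\cdot\|_\nu$ are equivalent on $\cH_E$.

\begin{lemma}[Continuity of the representer]\label{lem:cont}
Assume \ref{B1}. If $\lambda(E)>0$, $U_n\subseteq E$ and $U_n\to U$, then $\|\alpha_{U_n}-\alpha_U\|_{P_0}\to0$.
\end{lemma}

\begin{proof}
Work in $\cH_E$ with the $L^2(P_0)$ inner product. Each $\alpha_{U_n}$ is the projection of $\alpha_E$ onto $\cH_{U_n}$, so the sequence is bounded. Any weak limit point $f$ has zero coefficients outside $U$ and satisfies $P_0(f\varphi_j)=\gamma_j$ for $j\in U$. Hence $f=\alpha_U$, and the sequence converges weakly to $\alpha_U$. Moreover, $P_0\alpha_{U_n}^2=P_0(\alpha_E\alpha_{U_n})\to P_0(\alpha_E\alpha_U)=P_0\alpha_U^2$, which gives convergence in norm.
\end{proof}

\begin{lemma}[Least squares on an enclosing model]\label{lem:ls}
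Assume \ref{B1} and \ref{B2}, and let $E$ be valid. Let $U_n\to U$ be deterministic sets with $S_0\cap[K_n]\subseteq U_n\subseteq E\cap[K_n]$. Then $T_n[U_n]=\psi_0+P_nD_U+o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Drop the subscript $U_n$ from $\varphi$, $\wh\Sigma$ and $\wh\alpha$. We use the matrix Chernoff bound \citep[Theorem~1.1]{tropp}. It implies that a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $B$, whose mean has least eigenvalue at least $\lambda$, has least eigenvalue at most $\lambda/2$ with probability at most $Ke^{-\lambda/(8B)}$. Here $B\lesssim K_n/n\le\log^{-2}n$. Thus $\lambda_{\min}(\wh\Sigma)\ge\lambda(E)/2$ with probability tending to one, and we work on this event.

The vector $z=P_n\{m(\cdot,\varphi)-\varphi\,\alpha_{U_n}\}$ has mean zero, and $E_0\|z\|^2\lesssim K_n/n\to0$. Hence $P_n(\wh\alpha-\alpha_{U_n})^2=z^\top\wh\Sigma^{-1}z=o_p(1)$. Lemma~\ref{lem:cont} and Markov's inequality then give $P_n(\wh\alpha-\alpha_U)^2=o_p(1)$.

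Let $\varepsilon=Y-\mu_0(X)$ and $\zeta=\sum_{j>K_n}\beta_j\varphi_j$. By \ref{B2}, $\|\zeta\|_\nu=O(K_n^{-s})=o(n^{-1/2})$. We have $\mu_0-\zeta\in\cH_{U_n}$, and $P_n(\wh\alpha f)=P_nm(\cdot,f)$ for all $f\in\cH_{U_n}$. Therefore
\[
T_n[U_n]=P_n(\wh\alpha Y)=\psi_0+P_nD_U-P_nm(\cdot,\zeta)+P_n(\wh\alpha\zeta)+P_n\{(\wh\alpha-\alpha_U)\varepsilon\}.
\]
The two terms involving $\zeta$ are $o_p(n^{-1/2})$ by \ref{B1} and the Markov and Cauchy--Schwarz inequalities. The function $\wh\alpha$ depends only on $X_1,\dots,X_n$. Given these, the last term has mean zero and variance at most a constant times $n^{-1}P_n(\wh\alpha-\alpha_U)^2=o_p(n^{-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\textit{Condition \ref{A3}.} Let $E$ be valid and $J_k=[k]\setminus S_0$. By Lemma~\ref{lem:ls}, the candidate indexed by $(E,J_k)$ is asymptotically linear with influence function $D_{E\setminus J_k}$. As $k\to\infty$, $E\setminus J_k\to S_0$. Lemma~\ref{lem:cont} and the boundedness of $Y$ give $\|D_{E\setminus J_k}-D_0\|_{P_0}\to0$, and \eqref{eq:close} applies.

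\textit{Selection of $\wh E$.} Let $\varphi=\varphi_{[d_n]}$. The arrays $P_n\varphi\varphi^\top$, $P_n(\varphi Y)$ and $P_nm(\cdot,\varphi)$ are within $O_p(d_n/\sqrt n)=O_p(n^{-1/4})$ of their means in Frobenius norm. By \ref{B1} and Bessel's inequality, those means have bounded operator norm. Suppose that $\lambda(E)>0$, and let $\mu_U$ be the $L^2(P_0)$ projection of $\mu_0$ onto $\cH_U$. The population Gram matrices of subsets of $E$ have least eigenvalue at least $\lambda(E)$, so
\begin{gather}
\max_{U\subseteq E_n}\bigl(\|\wh\mu_U-\mu_U\|_\nu+\|\wh\alpha_U-\alpha_U\|_\nu\bigr)=O_p(n^{-1/4}),\label{eq:unif}\\
\max_{j\le d_n}\bigl|P_n\{\varphi_j(Y-\wh\mu_{E_n})\}-P_0\{\varphi_j(\mu_0-\mu_{E_n})\}\bigr|=O_p(n^{-1/4}).\notag
\end{gather}
For a fixed pair $(E,q)$, each of the following conclusions about \eqref{eq:test} holds with probability tending to one.
\begin{itemize}[itemsep=0pt]
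\item If $E$ is valid, then $\|\mu_0-\mu_{E_n}\|_\nu=O(d_n^{-s})=o(n^{-1/8})$. The pair passes if $1/q<\lambda(E)$.
\item If $\lambda(E)=0$, then $\lambda(E_n)\to0$, and the pair fails.
\item If $\lambda(E)>0$ and $S_0\not\subseteq E$, then $\mu_{E_n}\to\mu_E\ne\mu_0$. Since $p>0$, the function $p(\mu_0-\mu_E)$ has a nonzero coefficient. So $P_0\{\varphi_j(\mu_0-\mu_E)\}\ne0$ for some $j$, and the pair fails.
\end{itemize}
By \ref{B3}, with probability tending to one, $\wh E$ belongs to a fixed finite collection of valid sets.

\textit{Conditions \ref{A1} and \ref{A2}.} It follows that $\|\wt\mu-\mu_0\|_\nu=o_p(n^{-1/8})$. Hence $\wt\psi_n=\sum_j\wt\beta_jP_nm(\cdot,\varphi_j)=\psi_0+o_p(n^{-1/8})$, which gives \ref{A1}. It also follows that, with probability tending to one,
\begin{equation}\label{eq:support}
\{j:|\beta_j|\ge2n^{-1/9}\}\subseteq\wh S\subseteq S_0.
\end{equation}
By \eqref{eq:unif}, Lemma~\ref{lem:cont} and the continuous mapping theorem, $\|\wh\alpha_{\wh S}-\alpha_{S_0}\|_{P_0}=o_p(1)$. Since \ref{B2} implies $\sum_j|\beta_j|<\infty$, we also have $\|\wt\mu-\mu_0\|_\infty\lesssim d_n^{1/2}\|\wt\mu-\mu_0\|_\nu+\sum_{j>d_n}|\beta_j|=o_p(1)$. Condition~\ref{A2} now follows from
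\[
\wt D_n-D_0=m(\cdot,\wt\mu-\mu_0)-(\wt\psi_n-\psi_0)+(\wh\alpha_{\wh S}-\alpha_{S_0})(y-\mu_0)-\wh\alpha_{\wh S}(\wt\mu-\mu_0).
\]

\textit{Part (ii).} We have $l_n\to\infty$. For large $n$, every $j\in S_0\cap[l_n]$ has $|\beta_j|\ge2n^{-1/9}$, including the finitely many that violate the floor. By \eqref{eq:support}, with probability tending to one, the selected set equals $(S_0\cap[l_n])\cup\{j\in E:l_n<j\le K_n\}$ for one of finitely many valid sets $E$. Each of these deterministic sequences converges to $S_0$, so Lemma~\ref{lem:ls} gives \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix an estimator $T$, and let $\mathbf 1_j$ be the $j$th unit sequence. For $H\ge1$, call $\beta$ \emph{$H$-bad} if there is an $n\ge H$ with
\[
P_\beta\{\sqrt n\,|T_n-\Psi(P_\beta)|>H\}>1-1/H.
\]
An $H$-bad point is $H'$-bad for $1\le H'\le H$. If $\beta$ is $H$-bad for every $H$, then $T$ is not $\sqrt n$-consistent at $\beta$. For fixed $n$, the law $P_\beta^n$ (in total variation) and $\Psi(P_\beta)$ are continuous in $\beta\in\ell_1$. The $H$-bad points therefore form a relatively open subset of $\Theta$ in $\ell_1$.

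\begin{lemma}[A small omitted coefficient]\label{lem:amp}
Let $T$ be asymptotically linear at $\beta\in\Theta^*$ with influence function $D_U$, where $U$ is finite, and let $\kappa_{U,j}\ne0$. For every $H\ge1$ there is a $t_0>0$ such that $\beta+t\mathbf 1_j$ is $H$-bad whenever $0<|t|<t_0$.
\end{lemma}

\begin{proof}
Write $Q_t=P_{\beta+t\mathbf 1_j}$, which is well defined for small $|t|$. Let $V=1+\|D_U\|_\infty^2$, choose $h$ with $h|\kappa_{U,j}|>H+1+\sqrt{2HV}$, and let $n=\lceil h^2/t^2\rceil$. The likelihood ratio of $Q_t$ to $P_\beta$ has second moment at most $1+2t^2\|\varphi_j\|_\infty^2$. That of $Q_t^n$ to $P_\beta^n$ therefore has a bounded second moment as $t\to0$. Let $R=\sqrt n\{T_n-\Psi(P_\beta)-P_nD_U\}$. Since $P_\beta(|R|>1)\to0$, the Cauchy--Schwarz inequality gives $Q_t(|R|>1)\to0$.

We have $Q_tD_U=tP_\beta(\alpha_U\varphi_j)$ and $\Psi(Q_t)-\Psi(P_\beta)=t\gamma_j$. Thus
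\[
\sqrt n\{T_n-\Psi(Q_t)\}=R+\sqrt n(P_n-Q_t)D_U-\sqrt n\,t\,\kappa_{U,j}.
\]
By Chebyshev's inequality, the middle term exceeds $\sqrt{2HV}$ in absolute value with $Q_t$-probability at most $1/(2H)$. The last term has absolute value at least $h|\kappa_{U,j}|$. For small $|t|$ we have $n\ge H$ and $Q_t(|R|>1)<1/(2H)$, which proves the claim.
\end{proof}

Both parts of the theorem use the following construction. Start from $\beta^0=0$. Suppose that at step $i$, for any $\epsilon>0$, we can change one zero coordinate of $\beta^{i-1}$ by less than $\epsilon$ and obtain an $i$-bad point $\beta^i\in\Theta$. Choose $\epsilon_i>0$ so that all points of $\Theta$ within $\ell_1$ distance $\epsilon_i$ of $\beta^i$ are $i$-bad, and carry out step $i$ with $\epsilon=2^{-i}\min(1,\epsilon_1,\dots,\epsilon_{i-1})$. The $\beta^i$ converge in $\ell_1$ to a limit $\beta^\infty$, which is within $\epsilon_i$ of $\beta^i$ for every $i$. If $\beta^\infty\in\Theta$, then $T$ is not $\sqrt n$-consistent there.

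\textit{Part (i).} Let $T$ have influence function $D_U$ at the finitely supported point $\beta^{i-1}$. Choose $j$ with $\kappa_{U,j}\ne0$. Then $j\notin U$, so the $j$th coordinate of $\beta^{i-1}$ is zero. Lemma~\ref{lem:amp} supplies the required step, with $|t|<\min(\epsilon,\bar\beta_j)$. The limit belongs to $\Theta$.

\textit{Part (ii).} Theorem~\ref{thm:linear}(ii) with $\cE=\{\N\}$ gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate. Let $T$ be as in (a). Enumerate the finitely supported rational members of $\Theta$ as $\vartheta^1,\vartheta^2,\dots$, and let $T$ have influence function $D_{U_q}$ at $\vartheta^q$. Since $X\sim\nu$, we have $\kappa_{U_q,j}=\gamma_j\ne0$ for $j\notin U_q$. For such $j$, let $t_0(q,j)$ be the number given by Lemma~\ref{lem:amp} at $\vartheta^q$ with $H=j$. Define
\[
\underline\beta_j=\min\bigl(\{1\}\cup\{t_0(q,j):q\le j,\ j\notin U_q\}\bigr)>0.
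\]
We claim that this sequence is a floor for every member of $\Theta$.

Otherwise some $\beta\in\Theta$ has $0<|\beta_j|<\underline\beta_j$ for infinitely many $j$. We run the construction among finitely supported rational thinnings of $\beta$. At step $i$, the current point is some $\vartheta^q$. Since $\beta_j\to0$, there is a $j\ge\max(i,q)$ outside $U_q$ with $0<|\beta_j|<\min(\epsilon,\underline\beta_j)$. For a rational $t$ between $\beta_j/2$ and $\beta_j$, the point $\vartheta^q+t\mathbf 1_j$ is $j$-bad, hence $i$-bad, and is again a thinning of $\beta$. The limit $\beta^\infty$ is also a thinning of $\beta$, so it belongs to $\Theta$. This contradicts (a). \qed

\end{document}
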